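\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}

\title{Pentad Moments for Network Formation with Nontransferable Utility:
Short Proofs of Minimality and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the main theorems of Chen and Wu (2026) on logit
network formation with nontransferable utility and individual fixed effects. They
build a fixed-effect-free moment from seven dyads on five nodes, the pentad, and
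show with computer assistance that it is minimal and unique. We prove this by hand,
by deleting a node of degree two and comparing the degrees of three polynomials. The
argument asks less of the covariates. It also shows that no other seven-dyad graph,
on any number of nodes, carries such a moment. We then obtain asymptotic normality
of the pentad-GMM estimator in dense, sparse, and ultra-sparse networks from a
single third-moment bound.
\end{abstract}

\section{Introduction}

Many social and economic ties exist only when both parties want them. If utility
cannot be transferred, the probability of a tie is a product of two acceptance
probabilities, each containing an unobserved individual effect. These effects do not
combine into one additive index, so the four-node comparisons that remove them under
transferable utility (Graham, 2017) no longer work.

Chen and Wu (2026), henceforth CW, solve this problem for logistic shocks. Their
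central result is that three triangles with a common base, which they call a pentad,
carry a fixed-effect-free moment, and that this moment is minimal and unique (their
Theorems 3.1 and 3.2). They also show that the resulting GMM estimator is
asymptotically normal in three sparsity regimes (their Theorems 4.1 and 4.2). We
prove all four theorems, under the same or weaker hypotheses and without using any
of their lemmas.

The largest simplification concerns minimality. A moment corresponds to a linear
relation among certain polynomials in the fixed effects. CW bound the ranks of the
associated matrices, which have 128 columns, by a perturbation argument. They finish
with exact computer calculations in 960 cases and at 1392 exceptional parameter
values. We look instead at terms of highest degree. Deleting a node of degree two
turns a relation into three polynomials on a graph with at most five dyads. One of
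them must have odd degree, and on so small a graph odd degrees arise only from a
four-cycle. This forces the pentad and gives uniqueness at the same time. The only
graph that cannot be reduced by deleting a node of degree one or two is the complete
graph on four nodes, which we treat directly.

For the limit theory, CW sort the Hoeffding projections of the sample moment into
thirteen classes. They then use the Lindeberg theorem in the dense regime, and
fourth-moment theorems (de Jong, 1990; D\"obler and Peccati, 2017) in the other two.
We apply one characteristic-function inequality to the pentad summands themselves.
Its error term is bounded by counting spanning trees, in the same way in every
regime. Projections are needed only to express the variance in CW's form.

\textit{Related Literature}. The only earlier proofs of these theorems known to us
are those of CW, and we keep several of their ideas. These are the determinant
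construction, the translation of moments into polynomial relations, the use of
analyticity on regions with ordered covariates, and the bounds on link probabilities
along connected supports. Their construction belongs to the literature on functional
differencing (Bonhomme, 2012; Bonhomme and Dano, 2024; Honor\'e and Weidner, 2025).
Other approaches to nontransferable utility appear in Gao, Li, and Xu (2023) and Li,
Shi, and Zheng (2026). The role of four-cycles among graphs with equal degrees is
classical. It underlies the tetrad logit of Graham (2017) and the study of toric
ideals of graphs (Villarreal, 1995; Ohsugi and Hibi, 1999).

Our normal approximation uses a known method. It combines the characteristic-function
argument of Tikhomirov (1980) with the decomposition of Barbour, Karo\'nski, and
Ruci\'nski (1989), as in R\"ollin (2017) and Eichelsbacher and Redno\ss{} (2021).
Chatterjee et al.\ (2025) apply Stein's method to subgraph counts conditionally on
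node types, as we do for pentads.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:moments} states the
results on moments, and Section~\ref{sec:asy} those on large networks.
Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Network Formation Model}\label{sec:model}

Node $u\in\{1,\dots,N\}$ has covariates $X_u\in\R^d$ and an unobserved effect
$\Gamma_u\in\R$. The indicator $L_{uv}=L_{vu}$ records a link on the dyad $uv$.
Dyadic covariates are $X_{uv}=w(X_u,X_v)$, where $w$ is measurable and possibly
asymmetric. Let $F$ be the logistic distribution function, and let $\mathcal O_N$ be
the $\sigma$-field generated by all $(X_u,\Gamma_u)$.

\begin{assumption}[Sampling and links]\label{ass:model}
The pairs $(X_u,\Gamma_u)$ are i.i.d., with a law that may change with $N$. Given
$\mathcal O_N$, the links are independent, and $L_{uv}=1$ with probability
\[
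P_{uv}=F(\Gamma_u+X_{uv}^\top\beta_0)\,F(\Gamma_v+X_{vu}^\top\beta_0).
\]
\end{assumption}

We write $\E_*$ for expectation given $\mathcal O_N$. A set $A$ of dyads is identified
with the graph it forms, and $L_A=\prod_{e\in A}L_e$, $P_A=\prod_{e\in A}P_e$. With
$\alpha_u=e^{-\Gamma_u}$ and $W_{uv}=W_{uv}(\beta)=\exp(-X_{uv}^\top\beta)$, we have at
$\beta=\beta_0$
\begin{equation}\label{eq:P}
1/P_{uv}=(1+W_{uv}\alpha_u)(1+W_{vu}\alpha_v).
\end{equation}

\section{Moment Restrictions and Estimation}\label{sec:moments}

\subsection{The Pentad Moment}

Let $\mathcal S_N$ be the set of tuples $s=(i,j,k,l,m)$ of distinct nodes. The
\emph{pentad} of $s$ is $E(s)=\{ij,ik,jk,il,jl,im,jm\}$. Its \emph{pivots} are $i,j$,
and its \emph{peripheral} nodes are $k,l,m$. For $r\in\{k,l,m\}$, define polynomials
in two variables by
\begin{align*}
g_r(x,y)&=W_{ri}L_{ir}(1+W_{ir}x)-W_{rj}L_{jr}(1+W_{jr}y)\\
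&\qquad+(W_{rj}-W_{ri})L_{ir}L_{jr}(1+W_{ir}x)(1+W_{jr}y),\\
g_0(x,y)&=\{L_{ij}(1+W_{ij}x)(1+W_{ji}y)-1\}/(W_{ij}W_{ji}).
\end{align*}
Let $K_s(\beta)$ be the $4\times4$ matrix whose rows list the coefficients of
$g_k,g_l,g_m,g_0$ on $x,y,1,xy$, and put $\psi_s(\beta)=\det K_s(\beta)$. This is
exactly CW's pentad moment, which they write as a $3\times3$ determinant; see
Appendix~\ref{app:exist}.

\begin{thm}[Validity]\label{thm:exist}
Under Assumption~\ref{ass:model}, $\E_*\psi_s(\beta_0)=0$. Hence also
$\E[\psi_s(\beta_0)\mid X_1,\dots,X_N]=0$.
\end{thm}

\subsection{Minimality and Uniqueness}

For a finite simple graph $G=(V,E)$ on some of the nodes, let
$\mathbf L_G=(L_e)_{e\in E}$ and $\mathbf X_G=(X_u)_{u\in V}$. A \emph{moment on $G$}
is a measurable real function $\psi_G(\mathbf L_G,\mathbf X_G)$ with $\E_*\psi_G=0$
almost surely. It is \emph{trivial} if $\psi_G(\cdot,\mathbf X_G)\equiv0$ almost
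surely. Let $e_1,\dots,e_d$ be the coordinate vectors of $\R^d$.

\begin{assumption}[Covariate index]\label{ass:index}
The function $\tau(x,y)=w(x,y)^\top\beta_0$ is continuous, and is real analytic on
the set where $x$ and $y$ differ in every coordinate. For some $x^\circ\in\R^d$ and
some $\nu$, the map $z\mapsto\tau(x^\circ,x^\circ+ze_\nu)$ is nonconstant on
$[0,\infty)$ and nonconstant on $(-\infty,0]$.
\end{assumption}

CW assume that $\beta_0\ne0$ and that $w$ acts coordinatewise, with components
$w_\nu(x_\nu,y_\nu)$ of two types. The first type is analytic, with
$\partial w_\nu/\partial y_\nu\neq0$ somewhere on the diagonal. The second equals
$f_\pm(|y_\nu-x_\nu|)$ on the two sides of the diagonal, where $f_+$ and $f_-$ are
analytic, agree at zero, and have a nonzero first or second derivative there. These
conditions imply Assumption~\ref{ass:index}, with any $\nu$ for which
$\beta_{0\nu}\ne0$.

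\begin{thm}[Minimality and uniqueness]\label{thm:min}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:index} hold and that
$(X_u,\Gamma_u)$ has a density. Let $\psi_G$ be a moment on $G=(V,E)$.
\begin{enumerate}
\item[(a)] If $|E|<7$ or $|V|<5$, then $\psi_G$ is trivial.
\item[(b)] If $|E|=7$ and $\psi_G$ is nontrivial, then $E$ is a pentad. Whenever
$E=E(s)$, the moment $\psi_s(\beta_0)$ is nontrivial and
$\psi_G=C(\mathbf X_G)\psi_s(\beta_0)$ almost surely for a measurable function $C$.
\end{enumerate}
\end{thm}

CW prove part (b) for $|V|=5$. Here the number of nodes is unrestricted. The
covariates enter the proof only through two explicit inequalities, \eqref{eq:sep}
and \eqref{eq:tet}, which Assumption~\ref{ass:index} makes true almost everywhere.

\subsection{The GMM Estimator}

Let $Z_s\in\R^q$ be a fixed measurable function of the ordered covariates of the
nodes in $s$, and set
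\[
\Psi_s(\beta)=Z_s\psi_s(\beta),\qquad
h_N(\beta)=|\mathcal S_N|^{-1}\sum_{s\in\mathcal S_N}\Psi_s(\beta).
\]
The pentad-GMM estimator $\widehat\beta$ minimizes
$h_N(\beta)^\top\widehat{\mathbf W}_Nh_N(\beta)$ over a compact set $\mathcal B$ that
has $\beta_0$ in its interior. The matrix $\widehat{\mathbf W}_N$ is symmetric and
positive definite.

\section{Asymptotic Analysis}\label{sec:asy}

Let $\rho_N=\E P_{12}$ and $\Lambda_u=\rho_N^{-1}\E[P_{uv}\mid X_u,\Gamma_u]$, where
$v\ne u$.

\begin{assumption}[Design]\label{ass:bdd}
The dimensions $d$ and $q$ are fixed, and $X_{uv}$ and $Z_s$ are almost surely
bounded by a constant that does not depend on $N$.
\end{assumption}

\begin{assumption}[Relative degrees]\label{ass:deg}
$\sup_N\E\Lambda_1^{10}<\infty$.
\end{assumption}

CW require sixteen moments in Assumption~\ref{ass:deg}.

\subsection{Limit Theory for the Sample Moment}

Put $\xi_e=L_e-P_e$ and $\xi_A=\prod_{e\in A}\xi_e$. Expanding in these products gives
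the Hoeffding decomposition $h_N(\beta_0)=\sum_{A\ne\emptyset}\phi_A$, in which
$\phi_A$ is $\xi_A$ times an $\mathcal O_N$-measurable vector. The empty set
contributes nothing by Theorem~\ref{thm:exist}. Let $\mathcal T$ be the family of
trees with one to four dyads, excluding the four-dyad star. These are the six leading
shapes of CW. In each regime below, let $\Pi_N$ be the sum of $\phi_A$ over the
leading sets.

\begin{center}
\begin{tabular}{llll}
\toprule
Regime & Condition & $a_N$ & Leading sets\\
\midrule
Dense or mildly sparse & $N\rho_N\to\infty$ & $N\rho_N^{-7/2}$ & $|A|=1$\\
Sparse & $\rho_N\asymp N^{-1}$ & $N^{9/2}$ & $A\in\mathcal T$\\
Ultra-sparse & $N\rho_N\to0$, $N^5\rho_N^4\to\infty$ & $N^{5/2}\rho_N^{-2}$ &
$A\in\mathcal T$, $|A|=4$\\
\bottomrule
\end{tabular}
\end{center}

\begin{assumption}[Limiting variance]\label{ass:var}
One of the three regimes holds, and $\Var(a_N\Pi_N\mid\mathcal O_N)$ converges in
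probability to a deterministic matrix $\Sigma$.
\end{assumption}

\begin{thm}[Sample moment]\label{thm:clt}
Under Assumptions~\ref{ass:model} and~\ref{ass:bdd}--\ref{ass:var},
$a_Nh_N(\beta_0)\xrightarrow{D}N(0,\Sigma)$.
\end{thm}

The matrix $\Sigma$ may be singular.

\subsection{Limit Theory for the Estimator}

\begin{assumption}[GMM regularity]\label{ass:gmm}
(i) For each $\beta\in\mathcal B$, $\rho_N^{-4}\E h_N(\beta)\to h_0(\beta)$, where
$h_0$ is continuous and $\beta_0$ is its only zero. (ii) The Jacobian $\dot h_0$ of
$h_0$ at $\beta_0$ has rank $d$. (iii)
$\widehat{\mathbf W}_N\xrightarrow{P}\mathbf W$, a deterministic positive definite
matrix.
\end{assumption}

\begin{thm}[Pentad-GMM]\label{thm:gmm}
Under Assumptions~\ref{ass:model} and~\ref{ass:bdd}--\ref{ass:gmm},
$a_N\rho_N^4(\widehat\beta-\beta_0)\xrightarrow{D}N(0,\mathbf V_0)$, where
\[
\mathbf V_0=(\dot h_0^\top\mathbf W\dot h_0)^{-1}\dot h_0^\top\mathbf W\Sigma
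\mathbf W\dot h_0(\dot h_0^\top\mathbf W\dot h_0)^{-1}.
\]
\end{thm}

\section{Conclusion}\label{sec:conc}

The minimality and uniqueness of the pentad moment follow from a parity argument on
graphs with at most five dyads and a direct calculation on four nodes. Asymptotic
normality follows in all three regimes from one count of spanning trees. We have not
revisited CW's covariance estimator or their results on implementation. The parity
argument uses the fact that five dyads contain at most one four-cycle, so it does not
classify moments on eight or more dyads.

\appendix
\section*{Appendices}

\section{Validity and Minimality of the Pentad Moment}

\subsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

Take $\beta=\beta_0$. By \eqref{eq:P}, $\E_*g_0(\alpha_i,\alpha_j)=0$ and
\[
\E_*g_r(\alpha_i,\alpha_j)=\frac{W_{ri}}{1+W_{ri}\alpha_r}
-\frac{W_{rj}}{1+W_{rj}\alpha_r}
+\frac{W_{rj}-W_{ri}}{(1+W_{ri}\alpha_r)(1+W_{rj}\alpha_r)}=0.
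\]
Thus $\E_*K_s$ annihilates the nonzero vector
$(\alpha_i,\alpha_j,1,\alpha_i\alpha_j)^\top$. The four rows of $K_s$ use disjoint
sets of dyads, so they are conditionally independent. Therefore
$\E_*\det K_s=\det\E_*K_s=0$. \qed

\medskip
To compare with CW, let $(\kappa_1,\kappa_2,\kappa_3,\kappa_4)$ be the row of $g_r$,
and put $\omega=1/(W_{ij}W_{ji})$. Subtract $1/W_{ji}$, $1/W_{ij}$, and $\omega$ times
the fourth column from the first three columns. The last row becomes
$(0,0,-\omega,L_{ij})$. Expanding along it gives the $3\times3$ determinant with rows
\[
\bigl(\kappa_1-\kappa_4/W_{ji},\ \ \kappa_2-\kappa_4/W_{ij},\ \
L_{ij}\kappa_3+(1-L_{ij})\omega\kappa_4\bigr).
\]
These are the entries in CW's equation (D.4).

\subsection{Proof of Theorem~\ref{thm:min}}

Until the last step, the $\alpha_u$ are indeterminates. Put
$t_{uv}=1/W_{uv}(\beta_0)=\exp\tau(X_u,X_v)$ and
\[
\ell_{uv}=\alpha_u+t_{uv},\qquad R_{uv}=\ell_{uv}\ell_{vu},\qquad
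R_A=\prod_{e\in A}R_e,\qquad \alpha^A=\prod_{uv\in A}\alpha_u\alpha_v.
\]
A \emph{relation} on a dyad set $E$ is a real vector $(c_A)_{A\subseteq E}$ with
$\sum_Ac_AR_A=0$. Let $U_E$ be the span of the $R_A$ with $A\subseteq E$. The
\emph{leading form} $[f]$ of a nonzero polynomial is its homogeneous part of highest
degree. Thus $[fg]=[f][g]$, and $[R_A]=\alpha^A$ has degree $2|A|$.

We first classify relations under two conditions. The first, also used by CW, is
\begin{equation}\label{eq:sep}
t_{uv}\ne t_{uv'}\qquad\text{for all distinct }u,v,v'.
\end{equation}
The second is that any four nodes can be labeled $1,2,3,4$ so that
\begin{equation}\label{eq:tet}
(t_{13}-t_{12})(t_{23}-t_{21})\ne(t_{14}-t_{12})(t_{24}-t_{21}).
\end{equation}

Let $Q$ be a four-cycle with perfect matchings $M$ and $M'$, and write $M(u)$ for the
partner of $u$ in $M$. With $u,v$ ranging over the nodes of $Q$,
\[
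D_Q:=[R_M-R_{M'}]=\sum_u\bigl(t_{u,M(u)}-t_{u,M'(u)}\bigr)\prod_{v\ne u}\alpha_v.
\]
By \eqref{eq:sep}, all four coefficients are nonzero. Hence \emph{$D_Q$ is a cubic
form that no variable divides}.

\begin{lem}\label{lem:switch}
Let $E$ have at most five dyads or be the complete graph $K_4$. If $A\ne A'$ are
subsets of $E$ with $\alpha^A=\alpha^{A'}$, then $A\setminus A'$ and $A'\setminus A$
are the two perfect matchings of a four-cycle.
\end{lem}

\begin{proof}
The two differences are disjoint and have the same degree at every node, hence the
same size. Their union has only even degrees, so it is not $K_4$. Each therefore has
one or two dyads. A single dyad, or a pair of adjacent dyads, is determined by its
degrees. So the differences are distinct perfect matchings of the same four nodes.
\end{proof}

\begin{lem}\label{lem:five}
Assume \eqref{eq:sep} and $|E|\le5$. Then $E$ has no nonzero relation and contains at
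most one four-cycle $Q$. Let $0\ne f\in U_E$. If $\deg f$ is even, then $[f]$ is a
linear combination of monomials $\alpha^A$ with $A\subseteq E$. If $\deg f$ is odd,
then $Q$ exists and $[f]$ is a scalar multiple of $\alpha^BD_Q$ for some
$B\subseteq E\setminus Q$. In particular, leading forms of the same odd degree are
proportional.
\end{lem}

\begin{proof}
Two distinct four-cycles share at most two dyads, so their union has at least six.
Hence there is at most one. If $Q=M\cup M'$ exists, then for each of the at most two
sets $B\subseteq E\setminus Q$, replace $R_{B\cup M}$ in the list $(R_A)_{A\subseteq E}$
by $R_B(R_M-R_{M'})$. This is an invertible linear change. By
Lemma~\ref{lem:switch}, the unchanged members have distinct leading monomials
$\alpha^A$, all of even degree. The new members have leading forms $\alpha^BD_Q$, at
most one of degree three and one of degree five. All these leading forms are linearly
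independent. So in a nontrivial combination of the list, the leading forms of the
members of highest degree cannot cancel. Every assertion follows.
\end{proof}

\begin{lem}\label{lem:K4}
Under \eqref{eq:sep} and \eqref{eq:tet}, $K_4$ has no nonzero relation.
\end{lem}

\begin{proof}
Label the nodes as in \eqref{eq:tet}. For $k=2,3,4$, let $M_k$ be the perfect
matching that contains the dyad $1k$. Suppose $c$ is a nonzero relation, let $n$ be
the largest size of a set with $c_A\neq0$, and put $\Phi=\sum_{|A|=n}c_AR_A$. The other
terms have degree at most $2n-2$, so the parts of $\Phi$ of degrees $2n$ and $2n-1$
both vanish.

The part of degree $2n$ shows that the $c_A$ with $|A|=n$ sum to zero over each class
of sets with the same monomial $\alpha^A$. By Lemma~\ref{lem:switch}, the classes with
more than one member are as follows: the three matchings ($n=2$); their three
complements ($n=4$); and, for each dyad $e$, the two sets obtained by adding $e$ to a
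matching that avoids it ($n=3$).

If $n=3$, the part of degree five is $\sum_eb_e\alpha^{\{e\}}D_{Q(e)}$. Here $Q(e)$ is
the four-cycle that avoids $e$, and $\pm b_e$ are the two coefficients in the class
of $e$. Each $D_{Q(e)}$ is multilinear. So for distinct $u,v,v'$, the monomial
$\alpha_u^2\alpha_v^2\alpha_{v'}$ occurs only in the term $e=uv$, where its
coefficient is a nonzero multiple of $b_{uv}$. Hence every $b_e=0$, a contradiction.

If $n=2$ or $4$, let $b_k$ be the coefficient of $M_k$ or of its complement, so that
$b_2+b_3+b_4=0$. The part of $R_A$ of degree $2|A|-1$ is
$\sum_u(\alpha^A/\alpha_u)\sum_{v:\,uv\in A}t_{uv}$. In both cases it follows that
$\sum_kb_kt_{u,M_k(u)}=0$ for each $u$. For $u=1$ and $u=2$, this reads
\[
b_3(t_{13}-t_{12})+b_4(t_{14}-t_{12})=0,\qquad
b_3(t_{24}-t_{21})+b_4(t_{23}-t_{21})=0.
\]
By \eqref{eq:tet}, $b_3=b_4=0$. Then $b_2=0$ too, a contradiction.
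\end{proof}

\begin{prop}\label{prop:class}
Assume \eqref{eq:sep} and \eqref{eq:tet}. If $|E|\le7$ and $E$ has a nonzero relation,
then $E$ is a pentad and all its relations are proportional.
\end{prop}

\begin{proof}
We use induction on $|E|$; the empty set has no nonzero relation. By the induction
hypothesis, no proper subset of $E$ has one.

Suppose a node $m$ lies in exactly one dyad $im$. A relation then reads
$f_0+f_1\ell_{im}(\alpha_m+t_{mi})=0$ with $f_0,f_1\in U_{E\setminus\{im\}}$. This
forces $f_1=f_0=0$, so the relation is zero. If all degrees are at least three, then
$E$ has at most $14/3$ nodes and must be $K_4$, which Lemma~\ref{lem:K4} excludes. So
some node $m$ has exactly two neighbors, $i$ and $j$. The set
$E'=E\setminus\{im,jm\}$ has at most five dyads, and Lemma~\ref{lem:five} applies to
it.

A relation on $E$ reads
\[
f_0+f_1\ell_{im}(\alpha_m+t_{mi})+f_2\ell_{jm}(\alpha_m+t_{mj})+f_3R_{im}R_{jm}=0,
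\qquad f_0,\dots,f_3\in U_{E'}.
\]
The coefficient of $\alpha_m^2$ gives $f_3=0$. That of $\alpha_m$ gives
$f_1\ell_{im}+f_2\ell_{jm}=0$. Since $\ell_{im}$ and $\ell_{jm}$ are coprime, there is
a polynomial $H$ with
\[
f_1=\ell_{jm}H,\qquad f_2=-\ell_{im}H,\qquad
f_0=(t_{mj}-t_{mi})\,\ell_{im}\ell_{jm}H,
\]
where the last identity comes from the constant term in $\alpha_m$. The map from
relations to $H$ is linear. It is injective because $E'$ has no nonzero relation.

Let $H\neq0$. As $t_{mj}\ne t_{mi}$, the three forms
\[
\alpha_i[H],\qquad\alpha_j[H],\qquad\alpha_i\alpha_j[H]
\]
are leading forms of elements of $U_{E'}$. The first two have the same degree and are
not proportional, so that degree is even. The third therefore has odd degree, and is
a multiple of $\alpha^BD_Q$ for a four-cycle $Q\subseteq E'$ and a set
$B\subseteq E'\setminus Q$. No variable divides $D_Q$, and $|B|\le1$. Hence
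\[
B=\{ij\},\qquad E'=Q\cup\{ij\},\qquad [H]\text{ is a scalar multiple of }D_Q.
\]

The even form $\alpha_iD_Q$ is now a combination of monomials $\alpha^A$ with
$A\subseteq E'$. If $i$ were not on $Q$, each such monomial containing $\alpha_i$
would contain $\alpha_j$, and $\alpha_j$ would divide $D_Q$. So $i$ lies on $Q$, and
likewise $j$. Thus $ij$ is a diagonal of $Q$, and $E$ is a pentad with pivots $i,j$.

Finally, the polynomials $H$ form a vector space whose nonzero members all have
leading form proportional to $D_Q$. Given two of them, a nontrivial combination has
no cubic part and is therefore zero. The space has dimension one.
\end{proof}

\begin{lem}\label{lem:generic}
Under Assumption~\ref{ass:index}, conditions \eqref{eq:sep} and \eqref{eq:tet} hold
for Lebesgue-almost all covariates.
\end{lem}

\begin{proof}
Consider the covariates of the three or four nodes involved. Remove the hyperplanes
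on which two of the nodes agree in some coordinate. This leaves finitely many open
convex cells, each given by an ordering of the nodes in every coordinate. The $t_{uv}$
are analytic on each cell and continuous on its closure. A real-analytic function on
a connected open set vanishes either identically or only on a null set (Mityagin,
2020). It therefore suffices, for each cell, to verify the inequality at one point of
its closure.

Let $v$ be the lowest or highest node in the cell's ordering of coordinate $\nu$.
Place $v$ at $x^\circ+ze_\nu$ and all other nodes at $x^\circ$. Choose $z$ with the
sign that the ordering requires and with
$\tau(x^\circ,x^\circ+ze_\nu)\ne\tau(x^\circ,x^\circ)$. This point lies in the closure
of the cell. At this point, all $t_{uu'}$ with $u,u'\ne v$ equal one number $\theta$,
and all $t_{uv}$ with $u\neq v$ equal a different number $\theta'$.

In \eqref{eq:sep}, at least one of $v,v'$ is extreme among the three nodes, so the two
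sides can be made $\theta'$ and $\theta$. In \eqref{eq:tet}, give the highest node
the label $4$. The two sides are then $0$ and $(\theta'-\theta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Since links are binary, there is a unique expansion
$\psi_G=\sum_{A\subseteq E}c_A(\mathbf X_G)L_{E\setminus A}$. By \eqref{eq:P},
\[
\E_*\psi_G=P_E\sum_{A\subseteq E}\tilde c_AR_A,\qquad
\tilde c_A=c_A(\mathbf X_G)\prod_{uv\in A}W_{uv}W_{vu},
\]
evaluated at $\alpha_u=e^{-\Gamma_u}$. Given $\mathbf X_G$, the vector
$(\alpha_u)_{u\in V}$ has a density, and a nonzero polynomial vanishes only on a null
set. Hence $\tilde c$ is almost surely a relation on $E$. By Lemma~\ref{lem:generic},
Proposition~\ref{prop:class} applies almost surely. This gives part (a), because
$|V|<5$ implies $|E|\le6$, and it gives the first claim of part (b).

Let $E=E(s)$, and let $\mathbf l^*$ be the pattern in which exactly $ij,ik,il,jm$ are
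links. At $\mathbf l^*$, the polynomials $g_k,g_l,g_m$ are nonzero multiples of
$1+W_{ik}x$, $1+W_{il}x$, $1+W_{jm}y$, while $g_0$ contains $xy$. They are linearly
independent because $W_{ik}\ne W_{il}$. So $\psi_s(\beta_0)$ is almost surely nonzero
at $\mathbf l^*$, and by Theorem~\ref{thm:exist} it yields a nonzero relation. All
relations are proportional, so $\psi_G=C(\mathbf X_G)\psi_s(\beta_0)$ almost surely.
The factor $C$ is the ratio of the two functions at $\mathbf l^*$, set to zero when
the denominator vanishes, and is therefore measurable.
\end{proof}

\section{Probability Bounds}

From now on $\rho=\rho_N$, and $C$ denotes constants that do not depend on $N$. Let
$T_s=\sum_BL_B$, where $B$ runs over the spanning trees of $E(s)$. Call
$B\subseteq E(s)$ \emph{admissible} if it connects all five nodes and is not a
four-dyad star.

\begin{lem}\label{lem:support}
Under Assumption~\ref{ass:bdd},
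$\Psi_s(\beta)=\sum_{B\text{ admissible}}c_{s,B}(\beta)L_B$. The coefficients depend
only on $\beta$ and the covariates in $s$. They and their first two derivatives are
uniformly bounded for $\beta$ in any fixed ball. Consequently, $\Psi_s$ and its first
two derivatives are bounded there by $CT_s$.
\end{lem}

\begin{proof}
Suppose the realized links in $E(s)$ form an inadmissible set. If a peripheral node
$r$ has no link, then $g_r=0$. If $i$ and $j$ lie in different components, the $xy$
column of $K_s$ is zero. Otherwise the links form a star centered at a pivot, say
$i$, and $g_k,g_l,g_m$ lie in the span of $1$ and $x$. In each case $\psi_s=0$.

The coefficient of $L_B$ is an alternating sum of the values of $\Psi_s$ at the
subsets of $B$. Subsets of inadmissible sets are inadmissible, which gives the
expansion. Each coefficient is $Z_s$ times a fixed polynomial in the
$W_{uv}(\beta)^{\pm1}$, which gives the bounds. Finally, $L_B\le T_s$ for admissible
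$B$.
\end{proof}

\begin{lem}\label{lem:tree}
Suppose that Assumptions~\ref{ass:model}, \ref{ass:bdd}, and~\ref{ass:deg} hold.
\begin{enumerate}
\item[(i)] For fixed $n$, a product of $n$ link probabilities, with repetitions
allowed and no node in more than ten factors, has expectation at most $C\rho^n$.
\item[(ii)] If $b\le3$ and $E(s_1)\cup\dots\cup E(s_b)$ is connected with $p\le11$
nodes, then $\E[T_{s_1}\cdots T_{s_b}]\le C\rho^{p-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $|(\log F)'|\le1$ and $X_{uv}$ is bounded, $P_{uv}\asymp F(\Gamma_u)F(\Gamma_v)$.
With $\mu=\E F(\Gamma_1)$, it follows that $\rho\asymp\mu^2$ and
$\Lambda_u\asymp F(\Gamma_u)/\mu$. So $P_{uv}\le C\rho\Lambda_u\Lambda_v$, and (i)
follows from the independence of the $\Lambda_u$. In (ii), the product is a sum of
boundedly many terms $L_B$, each with $B$ connected on all $p$ nodes. Bound $L_B$ by
$L_{B'}$ for a spanning tree $B'$ of $B$. This tree has $p-1\le10$ dyads, so (i)
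applies to $\E L_{B'}=\E P_{B'}$.
\end{proof}

Write $s'\sim s$ if $E(s')$ meets $E(s)$. Call $(s,s',s'')$ \emph{linked} if
$s'\sim s$ and $E(s'')$ meets $E(s)\cup E(s')$. The next inequality is a form of the
Stein--Tikhomirov bound; compare Eichelsbacher and Redno\ss{} (2021, Section~3).

\begin{lem}\label{lem:stein}
Let the $L_e$ be independent, and let each $Y_s$ be a real function of
$(L_e)_{e\in E(s)}$ with mean zero. Put $Y=\sum_sY_s$ and $\sigma^2=\Var Y$. Then
\[
\bigl|\E e^{\ii Y}-e^{-\sigma^2/2}\bigr|\le\epsilon:=
\sum_{(s,s',s'')\text{ linked}}
\bigl(\E|Y_sY_{s'}Y_{s''}|+\E|Y_sY_{s'}|\,\E|Y_{s''}|\bigr).
\]
\end{lem}

\begin{proof}
Let $\varphi(\theta)=\E e^{\ii\theta Y}$. Let $Y_{[s]}=\sum_{s'\sim s}Y_{s'}$, and let
$Y_{[s,s']}$ be the sum of the $Y_{s''}$ with $s''\sim s$ or $s''\sim s'$. The variable
$Y_s$ is centered and independent of $Y-Y_{[s]}$. Using
$|1-e^{-\ii x}-\ii x|\le x^2/2$, we obtain
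\[
\varphi'(\theta)
=\ii\sum_s\E\bigl[Y_se^{\ii\theta Y}(1-e^{-\ii\theta Y_{[s]}})\bigr]
=-\theta\sum_s\sum_{s'\sim s}\E[Y_sY_{s'}e^{\ii\theta Y}]+\eta,
\qquad|\eta|\le\tfrac12\theta^2\epsilon.
\]
Next, $Y_sY_{s'}$ is independent of $Y-Y_{[s,s']}$, so
\[
\E[Y_sY_{s'}e^{\ii\theta Y}]-\E[Y_sY_{s'}]\varphi(\theta)
=\E\bigl[(Y_sY_{s'}-\E[Y_sY_{s'}])\,e^{\ii\theta Y}
(1-e^{-\ii\theta Y_{[s,s']}})\bigr].
\]
Summed over $s'\sim s$ and $s$, these terms have modulus at most $|\theta|\epsilon$.
Since $\sigma^2=\sum_s\sum_{s'\sim s}\E[Y_sY_{s'}]$, we conclude that
$|\varphi'(\theta)+\theta\sigma^2\varphi(\theta)|\le\frac32\theta^2\epsilon$. The
claim follows from
\[
\varphi(1)-e^{-\sigma^2/2}=\int_0^1e^{-\sigma^2(1-\theta^2)/2}
\{\varphi'(\theta)+\theta\sigma^2\varphi(\theta)\}\,d\theta.\qedhere
\]
\end{proof}

\section{Asymptotic Theory}

Put $\lambda=N\rho$. In all three regimes,
\begin{equation}\label{eq:scale}
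a_N^2\asymp\frac{N^9}{\lambda^4+\lambda^7},\qquad N\lambda^4\to\infty,\qquad
N\lambda\ge\min(N,N\lambda^4)\to\infty.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:clt}}

We first identify the variance. Substituting $L_e=P_e+\xi_e$ in
Lemma~\ref{lem:support} gives
\[
\phi_A=|\mathcal S_N|^{-1}\sum_s\ \sum_{\text{admissible }B\supseteq A}
c_{s,B}(\beta_0)\,P_{B\setminus A}\,\xi_A.
\]
If $A$ has $v$ nodes, where $2\le v\le5$, this sum has $O(N^{5-v})$ terms. Each node
lies in at most eight factors of $P_{B\setminus A}^2P_A$, so Lemma~\ref{lem:tree}(i)
gives
\[
\E(P_{B\setminus A}\xi_A)^2\le\E[P_{B\setminus A}^2P_A]
\le C\rho^{|B|+|B\setminus A|}.
\]
Because $B$ connects five nodes, $|B|\ge4$ and $|B\setminus A|\ge5-v$. If both are
equalities, then $B$ is a tree other than the star and $A$ is connected, so
$A\in\mathcal T$. By Minkowski's inequality,
$\E\|\phi_A\|^2\le CN^{-2v}\rho^{9-v}$, with an extra factor $\rho$ when
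$A\notin\mathcal T$. Summing over the $O(N^v)$ sets with $v$ nodes and using
\eqref{eq:scale},
\[
a_N^2\sum_{A\text{ on }v\text{ nodes}}\E\|\phi_A\|^2
\le\frac{C\lambda^{9-v}}{\lambda^4+\lambda^7},
\]
again with an extra factor $\rho$ for the sets outside $\mathcal T$.

The right side is always bounded. If $\lambda\to\infty$, it tends to zero unless
$v=2$. In the other two regimes $\rho\to0$, so the sets outside $\mathcal T$ are
negligible. If $\lambda\to0$, so are the sets with $v<5$. Thus in each regime the
sets omitted from $\Pi_N$ contribute $o(1)$. The $\phi_A$ are conditionally centered
and orthogonal, so Markov's inequality and Assumption~\ref{ass:var} give
\begin{equation}\label{eq:var}
\Var\{a_Nh_N(\beta_0)\mid\mathcal O_N\}\xrightarrow{P}\Sigma.
\end{equation}

Now fix $c\in\R^q$. Apply Lemma~\ref{lem:stein}, conditionally on $\mathcal O_N$, to
$Y_s=a_Nc^\top\Psi_s(\beta_0)/|\mathcal S_N|$. These variables are centered by
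Theorem~\ref{thm:exist}, and $|Y_s|\le Ca_NN^{-5}T_s$. Since $P_BP_{B'}\le P_{B\cup B'}$,
we have $\E_*[T_sT_{s'}]\,\E_*T_{s''}\le\E_*[T_sT_{s'}T_{s''}]$. A linked triple has a
connected union with $p\le5+3+3=11$ nodes, and there are $O(N^p)$ triples with $p$
nodes. By Lemma~\ref{lem:tree}(ii) and \eqref{eq:scale}, the conditional error
$\epsilon$ satisfies
\[
\E\epsilon\le\frac{Ca_N^3}{N^{15}}\sum_{p=5}^{11}N^p\rho^{p-1}
\le\frac{C}{\sqrt N}\,\frac{\lambda^4+\lambda^{10}}{(\lambda^4+\lambda^7)^{3/2}}
\le\frac{C}{\sqrt{N\lambda^4}}+\frac{C}{\sqrt{N\lambda}}\to0.
\]
Together with \eqref{eq:var}, this shows that
$\E_*\exp\{\ii a_Nc^\top h_N(\beta_0)\}\xrightarrow{P}\exp(-c^\top\Sigma c/2)$.
Bounded convergence and L\'evy's continuity theorem finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gmm}}

Let $\bar h_N=\rho^{-4}h_N$. On a ball containing $\mathcal B$, the first two
derivatives of $\bar h_N$ are bounded by
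$\Delta_N=C\rho^{-4}|\mathcal S_N|^{-1}\sum_sT_s$. By Lemma~\ref{lem:tree}(ii),
$\E\Delta_N\le C$, so $\Delta_N=O_p(1)$.

Fix $\beta\in\mathcal B$. The vectors $\Psi_s(\beta)$ and $\Psi_{s'}(\beta)$ are
independent when $s$ and $s'$ share no node. Otherwise the two pentads have $p\le9$
nodes in all. Lemmas~\ref{lem:support} and~\ref{lem:tree}(ii) then bound their
covariance by $C(\rho^{p-1}+\rho^8)\le C\rho^{p-1}$. Hence
\[
\E\|\bar h_N(\beta)-\E\bar h_N(\beta)\|^2
\le\frac{C}{N^{10}\rho^8}\sum_{p=5}^9N^p\rho^{p-1}
\le\frac{C}{N}+\frac{C}{N\lambda^4}\to0.
\]
So $\bar h_N(\beta)\xrightarrow{P}h_0(\beta)$. The Lipschitz bound $\Delta_N$, the
continuity of $h_0$, and a finite covering of $\mathcal B$ make this convergence
uniform. The rescaled criterion thus converges uniformly in probability to
$h_0^\top\mathbf Wh_0$. This limit is continuous, and $\beta_0$ is its only minimizer
on the compact set $\mathcal B$. Therefore $\widehat\beta\xrightarrow{P}\beta_0$.

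For small fixed $z\ne0$, Taylor's formula gives
\[
\bigl\|\partial_\nu\bar h_N(\beta_0)
-z^{-1}\{\bar h_N(\beta_0+ze_\nu)-\bar h_N(\beta_0)\}\bigr\|\le|z|\Delta_N.
\]
Letting $N\to\infty$ and then $z\to0$ shows that the Jacobian of $\bar h_N$ at
$\beta_0$ converges in probability to $\dot h_0$. Let $J_N$ be its Jacobian at
$\widehat\beta$, and $\bar J_N$ its average Jacobian on the segment from $\beta_0$ to
$\widehat\beta$. Each differs from the Jacobian at $\beta_0$ by at most
$C\Delta_N\|\widehat\beta-\beta_0\|=o_p(1)$, so both converge to $\dot h_0$.

With probability tending to one, $\widehat\beta$ is interior and satisfies
$J_N^\top\widehat{\mathbf W}_N\{\bar h_N(\beta_0)+\bar J_N(\widehat\beta-\beta_0)\}=0$.
Since $\dot h_0^\top\mathbf W\dot h_0$ is invertible, we obtain, again with
probability tending to one,
\[
a_N\rho^4(\widehat\beta-\beta_0)
=-(J_N^\top\widehat{\mathbf W}_N\bar J_N)^{-1}J_N^\top\widehat{\mathbf W}_N\,
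a_Nh_N(\beta_0).
\]
The result follows from Theorem~\ref{thm:clt} and Slutsky's theorem. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barbour, A. D., M. Karo\'nski, and A. Ruci\'nski (1989): ``A Central Limit Theorem for
Decomposable Random Variables with Applications to Random Graphs,'' \emph{Journal of
Combinatorial Theory, Series B}, 47, 125--145.

Bonhomme, S. (2012): ``Functional Differencing,'' \emph{Econometrica}, 80,
1337--1385.

Bonhomme, S., and K. Dano (2024): ``Functional Differencing in Networks,''
\emph{Revue \'economique}, 75, 147--175.

Chatterjee, S., A. Chatterjee, A. Chakraborty, and B. B. Bhattacharya (2025):
``Asymptotic Normality of Subgraph Counts in Sparse Inhomogeneous Random Graphs,''
arXiv:2512.12937.

Chen, H., and Z. Wu (2026): ``Moment Restrictions for Dyadic Network Formation Models
with Nontransferable Utility,'' arXiv:2609.12545.

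de Jong, P. (1990): ``A Central Limit Theorem for Generalized Multilinear Forms,''
\emph{Journal of Multivariate Analysis}, 34, 275--289.

D\"obler, C., and G. Peccati (2017): ``Quantitative de Jong Theorems in Any
Dimension,'' \emph{Electronic Journal of Probability}, 22(2), 1--35.

Eichelsbacher, P., and B. Redno\ss{} (2021): ``Kolmogorov Bounds for Decomposable
Random Variables and Subgraph Counting by the Stein--Tikhomirov Method,''
arXiv:2107.03775.

Gao, W. Y., M. Li, and S. Xu (2023): ``Logical Differencing in Dyadic Network
Formation Models with Nontransferable Utilities,'' \emph{Journal of Econometrics},
235, 302--324.

Graham, B. S. (2017): ``An Econometric Model of Network Formation with Degree
Heterogeneity,'' \emph{Econometrica}, 85, 1033--1063.

Honor\'e, B. E., and M. Weidner (2025): ``Moment Conditions for Dynamic Panel Logit
Models with Fixed Effects,'' \emph{Review of Economic Studies}, 92, 3112--3137.

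Li, M., Z. Shi, and Y. Zheng (2026): ``Bagging the Network,'' arXiv:2410.23852.

Mityagin, B. S. (2020): ``The Zero Set of a Real Analytic Function,''
\emph{Mathematical Notes}, 107, 529--530.

Ohsugi, H., and T. Hibi (1999): ``Toric Ideals Generated by Quadratic Binomials,''
\emph{Journal of Algebra}, 218, 509--527.

R\"ollin, A. (2017): ``Kolmogorov Bounds for the Normal Approximation of the Number
of Triangles in the Erd\H{o}s--R\'enyi Random Graph,'' arXiv:1704.00410.

Tikhomirov, A. N. (1980): ``On the Convergence Rate in the Central Limit Theorem for
Weakly Dependent Random Variables,'' \emph{Theory of Probability and Its
Applications}, 25, 790--809.

Villarreal, R. H. (1995): ``Rees Algebras of Edge Ideals,'' \emph{Communications in
Algebra}, 23, 3513--3524.

\endgroup
\end{document}
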